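# On the limits of filling-in causal networks by maximum entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paris showed that the maximum entropy solution of an incomplete causal network need not be unique, even for an inverted tree. This paper examines how far that negative result extends for networks of two-valued variables. We prove that assuming uniqueness does not rescue the method. Unless P = NP, no polynomial time algorithm estimates the maximum entropy values with worst case error bounded below 1/2, the error of always guessing 1/2. This holds for inverted binary trees with a unique solution whose given probabilities come from a fixed set of four numbers. The entropy itself can be approximated efficiently on inverted binary trees. We then give an exact eigenvalue criterion for guaranteed uniqueness in a class of graphs containing Paris's example. Finally we show that the smallest counter-example to uniqueness has five vertices in general, six among singly connected networks and nine among inverted binary trees.

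Keywords: Missing Information, Causal Networks, Maximum Entropy, Uniqueness, NP-hardness.

## 1 Introduction

Garside, Rhodes and Holmes [3], [4], [5] proposed efficient algorithms for completing inverted trees and singly connected networks by maximum entropy (*maxent* for short). In [10] Paris pointed out that this work takes for granted that the maxent solution is unique. He constructed an inverted tree, consisting of two sources, a common child and a sufficiently long chain, for which it is not. On that tree the proposed algorithms stop at a saddle point, and Paris asked how one could tell in general that a global maximum had been found. His own recommendation, based on the limiting centre of mass, was to give every missing probability the value 1/2.

His example leaves open the possibility that a better algorithm succeeds whenever the solution happens to be unique. Our first aim is to exclude this, assuming P ≠ NP. Theorem 1 shows that for inverted binary trees with a unique maxent solution it is NP-hard to tell whether a missing value is close to 0 or close to 1. Recognizing an approximate maxent solution is coNP-hard, which answers Paris's question. Theorem 3 shows that the hardness does not extend to finding a solution of nearly maximal entropy.

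Our second aim is to find where uniqueness first breaks down. Theorem 4 settles this exactly for a class of graphs that we call flat. In the final section we determine the least number of vertices in a counter-example for three classes of networks.

The closest complexity results we know concern discrete choices. Finding a most probable partial assignment is NP-hard for singly connected networks [11], even with two-valued variables [1], and so is solving the corresponding influence diagrams [9]. We borrow from [1] the idea of encoding a sum of integers in a product of probabilities, and the pruning method used in Theorem 3. Those reductions are free to choose evidence or utilities. Here the objective is the network's own entropy and the unknowns are continuous, so both the discrete choices and their costs must be made out of entropy. We do this with an asymmetric version of Paris's example.

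By contrast, upper and lower probabilities in two-valued singly connected networks are easy to compute [2], and Lukasiewicz [8] obtains a tractable filling-in by replacing maxent with a sequential variant. Eigenvalue conditions for uniqueness are familiar for mean field equations with prescribed interactions (see [12] for background and [13] for recent work). The contribution of Theorem 4 is to identify the strongest interactions that a causal graph can generate.

## 2 Background and Notation

We follow the setting of [10]. The vertices of a directed acyclic graph are propositional variables $p_1,\dots,p_n$, numbered so that parents precede children. We also regard them as random variables with values 0 and 1. A *causal network* places two kinds of constraint on a probability function $w$. Each vertex must be independent of its predecessors given its parents, and some of the conditional probabilities $w(v\mid\alpha)$, where $\alpha$ is a configuration of the parents of $v$, must take *given* values. The others are *missing*.

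A *filling* assigns a value in $[0,1]$ to each missing probability and so determines $w$. A *maxent solution* is such a $w$ of greatest entropy $E$. Logarithms are natural, and $h(y)=-y\log y-(1-y)\log(1-y)$. Let $B_v$ be the conditional probability of $v$, viewed as a function of its parents. Then

$$E=\sum_v \mathbb E\,h(B_v),\qquad x_v:=w(v)=\mathbb E\,B_v. \tag{1}$$

A *source* is a vertex without parents and a *join* is a vertex with at least two. The graph is *singly connected* if it has no undirected cycle. It is an *inverted tree* if each vertex has at most one child, and an *inverted binary tree* if in addition each vertex has at most two parents. Entropy adds over components, so we may take the graph to be connected.

Suppose that no two parents of a vertex have a common ancestor and neither is an ancestor of the other, as in a singly connected graph. The parents of each vertex are then independent. For a fixed filling define, working upwards from the childless vertices,

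$$\lambda_v=\sum_{c\text{ a child of }v}\frac{\partial\,\mathbb E f_c}{\partial x_v},\qquad f_v=h(B_v)+\lambda_vB_v .$$

Here $\mathbb Ef_c$ is regarded as a multi-affine function of the probabilities of the parents of $c$. In an inverted tree, the entropy contributed by the descendants of $v$ is affine in $x_v$ with slope $\lambda_v$.

On $[0,1]$ the function $h(y)+\lambda y$ has maximum $\log(1+e^\lambda)$ and minimum $\min(0,\lambda)$. So the values of $f_v$ lie in an interval of length

$$G_v=\log(1+e^{|\lambda_v|}),$$

and $|\lambda_v|\le\sum_cG_c$, summed over the children of $v$. Define

$$Z(v)=1+\prod_{c\text{ a child of }v}Z(c),$$

so that $Z(v)=2$ if $v$ is childless. By induction,

$$G_v\le\log Z(v). \tag{2}$$

In an inverted tree a vertex with $d$ descendants has $Z(v)=d+2$ and $|\lambda_v|\le\log(d+1)$.

## The hardness of filling-in inverted trees

Subset Sum asks whether some subfamily of the positive integers $b_1,\dots,b_k$ sums to a given positive integer $t$. It is NP-complete [6].

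**Theorem 1** *For each $0<\eta<1/2$ there are rationals $r,s\in(0,1)$ and a polynomial time map taking each instance of Subset Sum to a causal network on an inverted binary tree, with a distinguished source $p$, such that:*

*(i) only probabilities of sources are missing, and all given probabilities lie in $\{0,r,s,1\}$;*

*(ii) there is exactly one maxent solution $w$;*

*(iii) $w(p)<\eta$ if the instance is solvable, and $w(p)>1-\eta$ if it is not.*

**Proof.** We first arrange that the instance has a unique best answer. Put

$$T=2^{k+2}t,\qquad a_0=T+2^k,\qquad a_i=2^{k+2}b_i+2^{i-1}\quad(1\le i\le k),$$

and let $A=\sum_{i=0}^ka_i$. For $z\in\{0,1\}^{k+1}$ let $D(z)=\sum_ia_iz_i-T$.

The residues of the $D(z)$ modulo $2^{k+2}$ are distinct and lie in $[0,2^{k+1})$. Hence the values with $|D(z)|\le2^k$ are distinct and non-negative. One of them is $D(1,0,\dots,0)=2^k$, so $D^2$ has a unique minimizer $z^*$. Moreover $0\le D(z)<2^k$ holds just when $z_0=0$ and $\sum_{i\ge1} b_iz_i=t$. Thus $z_0^*=0$ if the instance is solvable, and $z^*=(1,0,\dots,0)$ otherwise.

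By scaling the $b_i$ and $t$ we may assume that $A$ exceeds any required constant. All constants below, including those in $O$-terms, depend only on $\eta$.

*A switch.* The function $\gamma(y)=h(y)/(1-y)$ has derivative $-\log y/(1-y)^2$ and increases to infinity on $(0,1)$. Take a rational $r>1/2$ with $g=\gamma(r)>2$, and put

$$\psi(x,y)=h(x)+h(y)+g\big(xy+(1-x)(1-y)\big).$$

Then

$$\psi(x,y)=\tfrac12\psi(x,x)+\tfrac12\psi(y,y)-g(x-y)^2 .$$

The derivative of $\frac12\psi(x,x)$ is $g(2x-1)-\log(x/(1-x))$. This is strictly concave on $[1/2,1)$, vanishes at $1/2$ with positive slope, and tends to $-\infty$ at 1. It therefore has just one zero $\xi\in(1/2,1)$, which is simple.

It follows that $\psi$ attains its maximum $\psi^*$ exactly at $(\xi,\xi)$ and $(1-\xi,1-\xi)$, with negative definite Hessian at both. By compactness, $\psi^*-\psi$ is at least a positive constant times the squared distance to the nearer of these points. Since $\xi\to1$ as $g\to\infty$, we may fix $r$ so that $\xi>1-\eta$. Fix also a rational $s\in(r,1)$ and an integer $\ell$ such that

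$$g_0:=\gamma(s)(1-s^\ell)>g .$$

*The network.* A *$y$-link* is a vertex $v$ with a single parent $q$, where $w(v\mid q)=y$ and $w(v\mid\neg q)=0$.

An $r$-link transforms a probability $x$ into $rx$, and an $r$-link followed by a negation transforms it into $1-rx$. The images of these two contractions cover $[0,1]$. So by taking $j$ successive preimages of a rational number in $[0,1]$ we find a chain, starting from a source of probability 0, whose last vertex has that probability to within $r^j$. Call such a chain a *coin*. It has at most $2j+1$ vertices and no missing probabilities.

For each $i=0,\dots,k$ build the following branch.

1. Take two sources with missing probabilities $x_i,y_i$. Give them a child with conditional probability 1 if both are true, $r$ if both are false, and 0 otherwise. This child has probability
$$u_i=x_iy_i+r(1-x_i)(1-y_i).$$
2. Form the conjunction of that child with a coin of probability $\alpha_i$.
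3. Follow this by a chain of $\ell$ $s$-links. These contribute entropy $g_0\alpha_iu_i$.
4. Form the conjunction of the last link with a coin of probability $\beta_i$. The result has probability $e_iu_i$, where $e_i=s^\ell\alpha_i\beta_i$.

Take the disjunction of the ends of the branches, two at a time, and finish with one $r$-link. This is an inverted binary tree satisfying (i). Let $p$ be the source with probability $x_0$.

Deterministic vertices contribute no entropy, and coins contribute a constant. Since $h(r)+gr=g$, formula (1) gives

$$E=\text{const}+\sum_i\psi(x_i,y_i)+R, \tag{3}$$

where

$$R=\sum_i(g_0\alpha_i-g)u_i+h(r)\Big(1-\prod_i(1-e_iu_i)\Big).$$

*Choosing the coins.* At the lower maximum of $\psi$ the value of $u_i$ is $u_-=(1-\xi)^2+r\xi^2$. At the upper maximum it is $u_-+\Delta$, where $\Delta=(1-r)(2\xi-1)>0$. Put $\zeta_i=(u_i-u_-)/\Delta$ and

$$Q(\zeta)=2\sum_{i<j}a_ia_j\zeta_i\zeta_j+\sum_i(a_i^2-2Ta_i)\zeta_i+T^2 .$$

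Then $Q(z)=D(z)^2$ for $z\in\{0,1\}^{k+1}$. Expanding gives

$$\sum_{i<j}a_ia_ju_iu_j=\tfrac12\Delta^2Q(\zeta)+\sum_id_iu_i+\text{const}, \tag{4}$$

where $d_i=a_i\big(u_-(A-a_i)-\tfrac12\Delta(a_i-2T)\big)=O(A^2)$.

Let $\epsilon=A^{-4}$ and $\delta=\epsilon A$. The intended probabilities of the coins are

$$\alpha_i=\frac{g-h(r)(\epsilon a_i-\epsilon^2d_i)}{g_0},\qquad \beta_i=\frac{\epsilon a_i}{s^\ell\alpha_i}.$$

These lie in $(0,1)$ for large $A$, and they give $e_i=\epsilon a_i$. By inclusion–exclusion,

$$1-\prod_i(1-e_iu_i)=\epsilon\sum_ia_iu_i-\epsilon^2\sum_{i<j}a_ia_ju_iu_j+O(\delta^3).$$

On substituting this and (4) into $R$, the linear terms outside $Q$ cancel. After moving a constant from $R$ into the first term of (3) we have, uniformly over all fillings,

$$R=-\tfrac12h(r)\Delta^2\epsilon^2Q(\zeta)+O(\delta^3),\qquad\text{and so}\qquad R=O(\delta^2). \tag{5}$$

We actually use coins accurate to within $\delta^3/(k+1)$. This changes $R$ by $O(\delta^3)$, so (5) still holds. The required precision is $O(\log A)$ bits. The constants $h(r),g,g_0,\xi$ can be computed to that precision in polynomial time, the last by bisection at a simple zero. Hence the whole construction takes polynomial time.

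*The maxent solution.* For $z\in\{0,1\}^{k+1}$ let $\pi(z)$ be the filling with $x_i=y_i=\xi$ if $z_i=1$ and $x_i=y_i=1-\xi$ if $z_i=0$.

Consider any filling whose entropy is within $\delta^3$ of the maximum. Comparing it with $\pi(z^*)$ in (3) and (5) gives

$$\sum_i\big(\psi^*-\psi(x_i,y_i)\big)=O(\delta^2).$$

So it lies within Euclidean distance $O(\delta)$ of some $\pi(z)$. Then $\zeta_i=z_i+O(\delta)$, whence $\epsilon^2Q(\zeta)=\epsilon^2Q(z)+O(\delta^3)$. The same comparison now gives

$$Q(z)-Q(z^*)=O(\delta^3/\epsilon^2)=O(1/A).$$

The left side is a non-negative integer, so $z=z^*$ for large $A$. This proves (iii).

Finally, $R$ is affine in each of its $2k+2$ variables, so each of its second partial derivatives is bounded by $4\sup|R|$. Its Hessian therefore has norm $O(k\delta^2)$, which tends to zero as $A$ grows. On the ball of radius $O(\delta)$ about $\pi(z^*)$, the eigenvalues of the Hessian of $\sum_i\psi(x_i,y_i)$ are below a negative constant. So $E$ is strictly concave on a ball containing all its maximizers, and (ii) follows. ■

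**Corollary 2** *Fix $0<\eta<1/2$, and consider inverted binary trees with rational given probabilities and a unique maxent solution.*

*(a) Unless P = NP, no polynomial time algorithm estimates the missing values of that solution to within $1/2-\eta$.*

*(b) It is coNP-hard to decide whether a proposed filling is within $\eta$ of that solution in every coordinate.*

*(c) Unless P = NP, no algorithm finds a filling with entropy within $\varepsilon$ of the maximum in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof.** For (a), compare the estimate of $w(p)$ with $1/2$. For (b), propose $x_0=y_0=1$ with all other values 0. This is within $\eta$ of the solution just when the instance is unsolvable. For (c), take $\varepsilon=\delta^3$ in the proof above. ■

Part (a) is best possible, since the constant guess 1/2 never errs by more than 1/2. The construction depends on exponentially small differences in entropy, and the next result shows that polynomially small ones would not suffice.

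**Theorem 3** *For inverted binary trees with rational given probabilities, and any pattern of missing ones, a filling with entropy within $\varepsilon$ of the maximum can be found in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Divide $[0,1]$ into $N\ge2$ intervals of length $\delta=1/N$. Let $T_v$ consist of $v$ and its ancestors. Taking the vertices in order, we store at most $N$ fillings of each $T_v$. The candidates are formed from stored fillings for the parents, together with multiples of $\delta$ for the missing probabilities at $v$. There are at most $(N+1)^6$ of them. Among the candidates with $x_v$ in a given interval, keep one whose entropy on $T_v$ is greatest to within $\delta$.

Now start from a maxent filling and modify it vertex by vertex, recalling that $|\lambda_v|\le\log n$. At $v$, rounding the missing values costs at most $h(\delta)+\delta\log n$ and produces a candidate. Replacing it by the stored filling for the same interval costs at most $\delta+\delta\log n$. We end with a stored filling of the whole tree, having lost at most $n(h(\delta)+\delta+2\delta\log n)$. This is below $\varepsilon$ for some $N$ polynomial in $n/\varepsilon$. ■

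## A criterion for uniqueness

Say that a graph *guarantees uniqueness* if every causal network on it has exactly one maxent solution, whichever probabilities are missing and whatever values are given for the rest.

Call a graph *flat* if every join has exactly two parents, no join is a descendant of another, and the two parents of each join trace back to different sources. Undirected cycles are allowed. A flat graph splits into trees, one headed by each source and one by each join. Define a symmetric matrix $M$, indexed by the sources, by $M_{aa}=0$ and

$$M_{ab}=\sum_c\log Z(c)\qquad(a\ne b),$$

where $c$ ranges over the joins with one parent in the tree of $a$ and the other in the tree of $b$.

**Theorem 4** *A flat graph guarantees uniqueness if and only if the largest eigenvalue of $M$ is at most 2.*

**Proof.** Suppose that the eigenvalue is at most 2. In the tree headed by a join, $\lambda_v$ depends only on the conditional probabilities below $v$. Working upwards, set each missing probability at $v$ to $1/(1+e^{-\lambda_v})$, the maximizer of $h(y)+\lambda_vy$. Each such change either increases the entropy or leaves $w$ unaltered. So all maxent solutions can be taken to use these values. Up to a constant the entropy is then

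$$\sum_aE(w_a)+\sum_{c\text{ a join}}\mathbb Ef_c ,$$

where $w_a$ is the restriction of $w$ to the tree of the source $a$, and the $f_c$ are fixed functions.

Let $w,\tilde w$ be distinct maxent solutions and let $t_a$ be the total variation distance between $w_a$ and $\tilde w_a$. The vector $t$ is non-zero. The average of $w_a$ and $\tilde w_a$ has the given conditional probabilities, since these are linear constraints. By Pinsker's inequality its entropy exceeds the average of their entropies by at least $t_a^2/2$, strictly if $t_a>0$. Replace it by the function which has the same parent–child marginals and satisfies the independences of the tree. This does not lower the entropy. Doing so for each source gives a solution $w^*$ of the network.

If the join $c$ has parents $p,q$, then by (2) the coefficient of $x_px_q$ in $\mathbb Ef_c$ has absolute value at most $2\log Z(c)$. So if $p,q$ lie in the trees of $a,b$, the value of $\mathbb Ef_c$ at $w^*$ is within $\frac12t_at_b\log Z(c)$ of the average of its values at $w$ and $\tilde w$. Therefore

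$$E(w^*)-\tfrac12\big(E(w)+E(\tilde w)\big)>\tfrac12\,t^{\top}t-\tfrac14\,t^{\top}Mt\ge0,$$

a contradiction.

Conversely, suppose that the eigenvalue exceeds 2. Leave the sources missing and let every other vertex in their trees copy its parent. Give each join $c$ conditional probability $1-1/Z(c)$ if its parents agree and 0 otherwise. Make each descendant $v$ of a join a $(1-1/Z(v))$-link. Since

$$h(1-1/Z)+(1-1/Z)\log(Z-1)=\log Z,$$

induction shows that the tree of $c$ has conditional entropy $\log Z(c)$ if the parents of $c$ agree, and 0 otherwise. Hence

$$E=\sum_ah(x_a)+\sum_{a<b}M_{ab}\big(x_ax_b+(1-x_a)(1-x_b)\big).$$

We finish with a symmetry argument, as in [10]. Replacing every $x_a$ by $1-x_a$ preserves $E$, so a unique maximizer would have all $x_a=1/2$. But the Hessian there is $2M-4I$, which has a positive eigenvalue. ■

With two sources and one join $c$, uniqueness is thus guaranteed just when $Z(c)\le e^2$, that is, $Z(c)\le7$. In Paris's example the join is followed by a chain of $m$ vertices, so $Z(c)=m+2$. His graph therefore carries a counter-example exactly when $m\ge6$.

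## The smallest counter-examples to uniqueness

To prove minimality we must also treat graphs which are not flat. If a missing probability is conditioned on a configuration that is impossible under every filling, give it an arbitrary value and count it as given. Regard $E$ as a function of the remaining missing values $\theta_1,\dots,\theta_m$.

**Lemma 5** *If the Hessian of $E$ is negative definite at every critical point in $(0,1)^m$, then the maxent solution is unique.*

**Proof.** As a function of $\theta_i$ alone, $E$ is a constant plus $W_i(h(\theta_i)+\Lambda_i\theta_i)$. Here $W_i$ is the probability of the parent configuration, and $|\Lambda_i|\le n\log2$ because $\Lambda_i$ is an average difference of conditional entropies.

We have $W_i>0$ whenever the missing values at earlier vertices lie in $(0,1)$. So at any boundary point, moving the earliest boundary coordinate inwards increases $E$. All maximizers are therefore interior critical points.

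For small $\epsilon$ the cube $[\epsilon,1-\epsilon]^m$ contains every critical point, and $\nabla E$ points strictly inwards on its boundary. Thus $-\nabla E$ has Brouwer degree 1 on this cube. Each of its zeros has index $+1$, so there is only one. ■

**Theorem 6** *The least number of vertices in a causal network with more than one maxent solution is five. Among singly connected networks it is six, and among inverted binary trees it is nine.*

**Proof.** Theorem 4 supplies the examples, each with two sources. Three childless joins give $M_{12}=\log8$ on five vertices. One join with three children gives $\log9$ on six. One join followed by a chain of six gives $\log8$ on nine.

For the lower bounds, fix a critical point and a line through it, and let primes denote derivatives along the line. By Lemma 5 it suffices to show that $E''<0$. Let $L_v$ be the logarithmic derivative of the factor that $v$ contributes to the probability of an atom, and put

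$$o_v=\mathbb EL_v^2=\mathbb E\,\frac{B_v'^2}{B_v(1-B_v)},$$

where given probabilities contribute zero. The $o_v$ are not all zero.

*Networks with at most four vertices.* By adding isolated vertices assume $n=4$, and index by $j=1,\dots,4$. The $L_j$ are martingale differences. Writing $S_j=L_1+\dots+L_j$, we have $w'/w=S_4$ and $w''/w=2\sum_jS_{j-1}L_j$ on the atoms of positive probability. Hence

$$E''=-\sum_jo_j+2\sum_j\mathbb E\big[S_{j-1}L_j(-\log w)\big].$$

Given $p_1,\dots,p_{j-1}$, let $D_j$ be the conditional entropy of the later vertices when $p_j=1$ minus that when $p_j=0$. Then $|D_j|\le(4-j)\log2$, and

$$\mathbb E\big[L_j(-\log w)\mid p_1,\dots,p_{j-1}\big]=B_j'\Big(D_j-\log\frac{B_j}{1-B_j}\Big).$$

At a critical point the logarithm on the right equals the mean of $D_j$ given the parents, wherever $B_j'\ne0$. So the right side has $L^2$ norm at most $\frac12(4-j)\log2\,\sqrt{o_j}$. By Cauchy–Schwarz, with $O=o_1+o_2$,

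$$E''\le-(1-\log2)\,O+\log2\sqrt{O\,o_3}-o_3-o_4 .$$

This is negative because $\log^22<4(1-\log2)$.

*A formula for singly connected networks.* Put $\sigma_v^2=x_v(1-x_v)$, $X_v=(v-x_v)/\sigma_v$ and $m_v=x_v'/\sigma_v$. If $\sigma_v=0$ then $x'_v=0$, and we set $X_v=m_v=0$.

Hold the $\lambda_v$ at their values at the critical point and differentiate the identity $E=\sum_v(\mathbb Ef_v-\lambda_vx_v)$. By the definition of $\lambda_v$, the terms in $x_v'$ cancel from $E'$ and those in $x_v''$ cancel from $E''$. Criticality therefore says that $h'(\theta_i)+\lambda_v=0$ for each missing value $\theta_i$ at $v$. Using this,

$$E''=-\sum_vo_v+\sum_v\ \sum_{p\ne q\text{ parents of }v}\mathbb E[f_vX_pX_q]\,m_pm_q, \tag{6}$$

the inner sum being over ordered pairs.

Define $t_v\in[0,1]$ by $t_v^2\sigma_v^2=\sum_p(\mathbb E[B_vX_p])^2$, summing over the parents, with $t_v=0$ if $\sigma_v=0$. We have

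$$x_v'=\sum_p\mathbb E[B_vX_p]\,m_p+\mathbb EB_v',\qquad \sigma_v^2=\operatorname{Var}B_v+\mathbb E[B_v(1-B_v)].$$

The inequalities of Bessel and Cauchy–Schwarz then give

$$|m_v|\le t_v\Big(\sum_pm_p^2\Big)^{1/2}+\big((1-t_v^2)o_v\big)^{1/2},\qquad\text{and so}\qquad m_v^2\le\sum_pm_p^2+o_v. \tag{7}$$

*Inverted binary trees with at most eight vertices.* For a join $v$ with parents $p,q$ put $\rho_v=|\mathbb E[f_vX_pX_q]|$, and otherwise put $\rho_v=0$. Let $-N_v$ be the part of (6) contributed by $v$ and its ancestors. Say that $v$ has *stiffness* $\kappa\in(0,1]$ if $N_v\ge\kappa m_v^2$ for every direction, and $N_v$ is positive definite in the missing values at $v$ and its ancestors. We must show that the last vertex has some stiffness.

Sources have stiffness 1, and by (7) a vertex with one parent inherits that parent's stiffness. Again by (7), a join $v$ whose parents have stiffnesses $\kappa_p,\kappa_q$ has stiffness $\kappa$ provided

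$$0<\kappa\le\min(\kappa_p,\kappa_q),\qquad(\kappa_p-\kappa)(\kappa_q-\kappa)\ge\rho_v^2 . \tag{8}$$

If there is no join we are done. Otherwise it is enough that $\kappa_p\kappa_q>\rho_c^2$ at the lowest join $c$.

Let $p$ be a parent of $v$. The change in $f_v$ as $p$ passes from 0 to 1 is bounded in absolute value by $G_v$. It has mean $\lambda_p$ and variance at least $4\rho_v^2$. Thus

$$\lambda_p^2+4\rho_v^2\le G_v^2 .$$

Also $G_v^2\le\lambda_v^2+2/e$, since $\log^2y$ has derivative at most $2/e$, and $G_v=\log2$ at the last vertex. Summing along the path below a vertex $u$ with $d\ge1$ descendants gives

$$\tfrac14\lambda_u^2+\sum_{v\text{ below }u}\rho_v^2\le\tfrac14\big(\log^22+2(d-1)/e\big). \tag{9}$$

For $d=2,3,4$ the right side is at most $0.305$, $0.488$, $0.672$ respectively.

A join $u$ with no join above it has $\rho_u\le G_u/2\le\frac12\log7<1$, and so has stiffness $1-\rho_u$. Since $G_u\le\log2+|\lambda_u|/2+\lambda_u^2/8$ and $|\lambda_u|/4\le\frac1{12}+\frac3{16}\lambda_u^2$,

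$$1-\rho_u\ge0.57-\tfrac14\lambda_u^2 . \tag{10}$$

The case of one join is now settled. A tree with $j$ joins has $j+1$ sources, so $j\le3$ and three cases remain.

(a) *Three joins, one above each parent of $c$.* Each upper join has at most two descendants. By (9) and (10) each has stiffness at least $0.265+\rho_c^2$, which exceeds $\rho_c$.

(b) *Three joins $u,v,c$, in that order on a path.* Now $u$ has at most three descendants. With $y=\rho_c^2$ we have $\rho_v^2\le0.488-y$, and $u$ has a stiffness $\kappa\ge0.082+\rho_v^2+y$. So

$$(\kappa-y)(1-y)-\rho_v^2\ge y^2-0.57y+0.082>0 .$$

By (8), $v$ has a stiffness greater than $\rho_c^2$. The other parent of $c$ has stiffness 1.

(c) *Two joins, $u$ above $c$.* Here $u$ has at most four descendants. So $\rho:=\rho_u\le\frac12\log6<0.9$, and $\rho_c^2\le z:=0.672-\frac14\lambda_u^2$. Let $p,q$ be the parents of $u$. By Bessel's inequality,

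$$(\mathbb E[B_uX_pX_q])^2+\mathbb E[B_u(1-B_u)]\le\tfrac14(1-t_u^2).$$

Combining this with Cauchy–Schwarz and the bound $h(y)\le2\log2\sqrt{y(1-y)}$ of [7] gives

$$\rho^2\le C(1-t_u^2),\qquad C:=\tfrac14\lambda_u^2+\log^22\le1.153-z .$$

Since $N_u\ge(1-\rho)(m_p^2+m_q^2)+o_u$, the first inequality of (7) shows that $u$ has stiffness

$$\frac{1-\rho}{1-\rho(1-t_u^2)}\ \ge\ \frac{1-\rho}{1-\rho^3/C}.$$

This exceeds $z$, as required, provided

$$\rho+z-z\rho^3/C<1. \tag{11}$$

If $z\le1/4$, the left side of (11) is at most $\rho+\frac14(1-\rho^3/1.153)$. This increases on $[0,0.9]$ and is below $0.993$ at $0.9$.

If $1/4\le z\le0.672$, maximizing over $\rho\ge0$ shows that (11) holds when $C<\frac{27}4z(1-z)^2$. So it suffices that

$$z+\tfrac{27}4z(1-z)^2>1.153 .$$

On this interval the left side first increases and then decreases, and it exceeds $1.159$ at both ends. This completes the case of inverted binary trees.

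*Singly connected networks with at most five vertices.* There are at most four edges. Suppose that a vertex $v$ has three or more parents. Then it is the only join and has at most one descendant, so $G_v\le\log3$. By Bessel's inequality the squares of the coefficients $\mathbb E[f_vX_pX_q]$, over ordered pairs, sum to at most $2\operatorname{Var}f_v\le G_v^2/2$. So the second term of (6) is at most $(\log3/\sqrt2)\sum_pm_p^2$. By (7), $\sum_pm_p^2\le\sum_uo_u$, and hence $E''<0$.

Otherwise there are at most two joins, each with two parents. If there is at most one, the graph is flat and any join has $Z\le5$. If there are two, they use all four edges. Then either one is a parent of the other, and the graph is an inverted binary tree, or both are childless, and the graph is flat with the row sums of $M$ at most $2\log2$. Theorem 4 and the previous part cover all these cases. ■

## Conclusion

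For two-valued inverted binary trees we have shown that, unless P = NP, no efficient method approximates the maxent values in the worst case by a fixed margin better than guessing 1/2. This remains true when the solution is unique, although a filling of nearly maximal entropy can always be found efficiently. We have also located the failure of uniqueness exactly for flat graphs, and found the smallest counter-examples among all networks, singly connected networks and inverted binary trees.

Two questions about uniqueness remain. For inverted trees with unrestricted numbers of parents, Theorem 6 only places the smallest counter-example between six and nine vertices. We also do not know whether an inverted binary tree guarantees uniqueness whenever each of its joins has at most five descendants.

## References

[1] C.P. de Campos, New results for the MAP problem in Bayesian networks, arXiv:1007.3884, 2010.

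[2] E. Fagiuoli & M. Zaffalon, 2U: an exact interval propagation algorithm for polytrees with binary variables, Artificial Intelligence 106 (1998) 77-107.

[3] G.R. Garside, P.C. Rhodes & D.E. Holmes, The efficient estimation of missing information in causal inverted multiway trees given incomplete information, Knowledge-Based Systems 12 (1999) 101-111.

[4] D.E. Holmes, P.C. Rhodes & G.R. Garside, Efficient computation of marginal probabilities in multivalued causal inverted multiway trees given incomplete information, International Journal of Intelligent Systems 14 (6) 535-558.

[5] D.E. Holmes, Efficient estimation of missing information in multivalued singly connected networks using maximum entropy, in: Maximum Entropy and Bayesian Methods (Kluwer, 1999) 289-300.

[6] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations (Plenum, 1972) 85-103.

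[7] J. Lin, Divergence measures based on the Shannon entropy, IEEE Transactions on Information Theory 37 (1991) 145-151.

[8] T. Lukasiewicz, Credal networks under maximum entropy, in: Proc. 16th Conference on Uncertainty in Artificial Intelligence (Morgan Kaufmann, 2000) 363-370.

[9] D.D. Mauá, C.P. de Campos & M. Zaffalon, On the complexity of solving polytree-shaped limited memory influence diagrams with binary variables, Artificial Intelligence 205 (2013) 30-38.

[10] J.B. Paris, On filling-in missing conditional probabilities in causal networks, MIMS EPrint 2008.110, University of Manchester, 2008.

[11] J.D. Park & A. Darwiche, Complexity results and approximation strategies for MAP explanations, Journal of Artificial Intelligence Research 21 (2004) 101-133.

[12] M.J. Wainwright & M.I. Jordan, Graphical models, exponential families, and variational inference, Foundations and Trends in Machine Learning 1 (2008) 1-305.

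[13] T. Wang, Sharp spectral thresholds for logit fixed points, arXiv:2605.15651, 2026.
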